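\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumptions}

\begin{document}

\title{The Approximate EM Algorithm for Penalized Mixtures of Regressions Can Oscillate Forever on Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable selection in mixtures of regressions often uses a penalty weighted by the mixing proportions. The approximate EM algorithm of Khalili and Chen ignores this weighting when it updates the proportions. Its limit is known not to be optimal in general. We ask whether it has a limit at all, and show that sampling noise alone can prevent this. Let two components be fitted, with the Lasso at its usual level, to a sample from one Gaussian linear regression with at least two active covariates. Start from any two distinct components near the truth and with the true support. With probability bounded away from zero as the sample size grows, the mixing proportion then swings forever between nearly 0 and nearly 1. From suitable starting points the iterates can also imitate an arbitrary orientation preserving diffeomorphism, and three active covariates suffice for chaos. An application to the SCAD penalty is given.
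\end{abstract}

\section{Introduction}

Convergence theory for the EM algorithm of Dempster, Laird and Rubin (1977) rests on the increase of the likelihood at each step (Wu (1983)). This property survives the addition of a penalty, such as the Lasso (Tibshirani (1996)) or SCAD (Fan and Li (2001)), provided that the M-step takes the penalty into account.

For mixtures of regressions, Khalili and Chen (2007) proposed to multiply the penalty of each component by its mixing proportion. The M-step for the proportions then loses its usual closed form. For simplicity they kept the usual formula, and found that it worked well in simulations. Chr\'etien, Hero and Perdry (2012) call this method the {\em approximate EM} algorithm. They proved that the cluster points of space alternating algorithms with exact updates are stationary, and reported on real data that the approximate version misses the optimum. St\"adler, B\"uhlmann and van de Geer (2010) obtained a convergence theorem for a generalized EM algorithm when the weights are removed from the penalty. Lloyd-Jones, Nguyen and McLachlan (2018) pointed out that the approximate algorithm has no monotonicity or convergence guarantee, and computed the exact update by polynomial root finding. These works replace the approximate algorithm. To our knowledge, it has not been determined whether its own iterates converge.

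We study this question when there is one component too many, a case which is met routinely when the number of components is chosen by BIC. Unpenalized EM is known to be slow in overspecified models (Dwivedi {\em et al.} (2020), Luo and Hashemi (2025)). Khalili, Liu, Nguyen and Ho (2026) treat variable selection in such models with an unweighted penalty and a barrier on the proportions.

In the present paper we show that the approximate algorithm can fail to converge, and that no specially constructed data are needed. The observations are drawn from a single Gaussian regression, and the failure has probability bounded away from zero as the sample size grows. Our first theorem states that the two components then hand nearly all the mass back and forth forever, even if they start arbitrarily close to the truth. Our second theorem states that the iterates can follow a cycle whose return map is close to any prescribed orientation preserving diffeomorphism.

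Three ideas come from elsewhere. The likelihood of an overspecified mixture is governed by a Gaussian field (Dacunha-Castelle and Gassiat (1999)). A robust property of one function in the support of a Gaussian field holds with positive probability; this principle underlies the work of Nazarov and Sodin (2009) on nodal sets and of Enciso, Peralta-Salas and Romaniega (2023) on chaos in random Beltrami fields. Finally, diffeomorphisms can be built from a restricted family of flows, as in Agrachev and Caponigro (2009). Our main technical tool is an expansion of the iteration which is uniform over all mixing proportions and all small distances between the components.

Section 2 describes the algorithm and the assumptions. Section 3 contains the expansion and the two theorems. Section 4 transfers them to the SCAD penalty. Auxiliary results are collected in the Appendix.

\section{The EM algorithm and its approximate penalized version}

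Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\ldots,n$, be the observations, and let $\mathcal N(\cdot\,;\mu,\sigma^2)$ denote the normal density. The parameter is $\theta=(\pi_1,\pi_2,\beta_1,\beta_2,\sigma^2)$ with $\pi_1+\pi_2=1$. The penalized log-likelihood is
\begin{equation}\label{obj}
\sum_{i=1}^n\log\sum_{k=1}^2\pi_k\,\mathcal N(y_i;x_i^t\beta_k,\sigma^2)-n\lambda_n\sum_{k=1}^2\pi_k\|\beta_k\|_1 .
\end{equation}

\subsection{The approximate EM method}

\begin{definition}\label{aem}
Given $\theta$, let $t_{ik}$ be proportional to $\pi_k\,\mathcal N(y_i;x_i^t\beta_k,\sigma^2)$, with $t_{i1}+t_{i2}=1$. One step $\theta\mapsto\theta^+$ of the approximate EM algorithm is
\begin{align}
\pi_k^+&=\frac1n\sum_i t_{ik},\label{piup}\\
\beta_k^+&={\rm argmin}_{\beta}\Big\{\frac1{2n\sigma^2}\sum_i t_{ik}(y_i-x_i^t\beta)^2+\lambda_n\pi_k^+\|\beta\|_1\Big\},\label{betaup}\\
(\sigma^2)^+&=\frac1n\sum_{i,k}t_{ik}(y_i-x_i^t\beta_k^+)^2.\nonumber
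\end{align}
The successive iterates are denoted by $\theta^j$, $j\in\mathbb N$.
\end{definition}
The approximation lies in (\ref{piup}), which disregards the last term of (\ref{obj}).

\subsection{Notations and assumptions}

We write $|\cdot|$ for the euclidean norm and $e_1,e_2,\ldots$ for the canonical basis.

\begin{ass}\label{ass1}
{\rm (i) The observations are independent copies of $(X,Y)$, where $X$ is centered normal with positive definite covariance $\Sigma$ and, given $X$, $Y$ is normal with mean $X^t\beta^*$ and variance $\sigma_*^2>0$.\\
(ii) The support $S$ of $\beta^*$ has $d\geq1$ elements, and $X_{S^c}$ is independent of $X_S$.}
\end{ass}

\begin{ass}\label{ass2}
{\rm $\liminf n^{1/2}\lambda_n>0$ and $n^{1/4}\lambda_n\rightarrow0$.}
\end{ass}

The distribution of $(X,Y)$ does not depend on $n$ and belongs to the fitted model. The independence in Assumption \ref{ass1}(ii) is vacuous when $d=p$, and only serves to keep the null coefficients at zero. Assumptions \ref{ass2} cover $\lambda_n\asymp n^{-1/2}$ and $\lambda_n\asymp(\log n/n)^{1/2}$.

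All regression vectors considered below are supported on $S$, and the proofs use standardized variables. Choose a $d\times d$ matrix $B$ such that $B^t\Sigma_{SS}B=\sigma_*^2I$ and $B^t{\rm sign}(\beta_S^*)=c_*e_1$ with $c_*>0$. It may be multiplied on the right by any orthogonal matrix fixing $e_1$. Set
$$
x=B^tX_S/\sigma_*,\qquad y=(Y-X^t\beta^*)/\sigma_*,\qquad \beta_{k,S}=\beta_S^*+Bb_k,
$$
let $x^0$ be the whitened vector $X_{S^c}$, and measure $\sigma$ in units of $\sigma_*$. The law $P$ of $(x,x^0,y)$ is standard normal, and $P_n$ denotes the empirical law. For small $b_k$, the quantity $\lambda_n\|\beta_k\|_1$ equals $\lambda e_1^tb_k$ plus a constant, where $\lambda=c_*\lambda_n$. We put $h=n^{-1/2}$ and fix $\gamma>0$ such that $\lambda\geq\gamma h$ for large $n$.

To a parameter $\theta$ we attach
$$
\begin{array}{lll}
\delta=b_2-b_1,& \ell=\log(\pi_2/\pi_1),& m=\pi_1b_1+\pi_2b_2,\\[1mm]
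v=\pi_1\pi_2|\delta|^2,\quad& \tau=\sigma^2+v-1,\quad& \xi=|m+\lambda e_1|+|\tau|.
\end{array}
$$
The centered components $c_1=-\pi_2\delta$ and $c_2=\pi_1\delta$ satisfy $b_k=m+c_k$, $\sum\pi_kc_k=0$ and $\sum\pi_k|c_k|^2=v$. It will turn out that $\xi$ quickly becomes negligible, while $(\delta,\ell)$ moves slowly.

Let $\mathcal D$ be the set of parameters with $\pi_1\in[0,1]$ and $|b_1|,|b_2|,|\sigma^2-1|\leq r_0$. For $\theta\in\mathcal D$ and $|b|\leq3r_0$, define
$$
f_b=\frac{\mathcal N(y;x^tb,\sigma^2)}{\mathcal N(y;0,1)},\qquad g=\pi_1f_{b_1}+\pi_2f_{b_2},\qquad L_b=\frac{f_b}{g}.
$$
The posterior probabilities are $\pi_kL_{b_k}$. At $\sigma=1$, $f_b$ equals $\Lambda_b=\exp(y\,x^tb-(x^tb)^2/2)$.

Each derivative of $f_b$, $g$ or $1/g$ in $(b,\theta)$ is bounded by a polynomial in $(x,y)$ times $\exp(Cr_0(|x|^2+y^2))$. Only finitely many derivatives, and products of them, occur below. We take $r_0$ small enough that they all have envelopes in $L^2(P)$, also after multiplication by polynomials. Remainders which depend on $(x,y)$ are understood up to such envelopes.

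Finally we need the kernel
\begin{align}
K(b,c)&=P(\Lambda_b\Lambda_c)-1-b^tc-\tfrac12|b|^2|c|^2\nonumber\\
&=(b^tc)^2+\sum_{i\geq3}\frac1{i!}P\big((x^tb)^i(x^tc)^i\big).\label{ker}
\end{align}
The second line follows from $P(\Lambda_b\Lambda_c)=P\exp((x^tb)(x^tc))$. This kernel is symmetric, analytic near the origin, and invariant under orthogonal maps acting on both arguments.

\section{Asymptotic properties of the approximate EM iterations}

Assumptions \ref{ass1} and \ref{ass2} are in force throughout this section.

\subsection{Basic properties of the approximate algorithm}

Call a polynomial $Z(b)=\sum_\alpha Z_\alpha b^\alpha$ on $\mathbb R^d$ {\em admissible} if it has no term of degree 0 or 1. With ${\rm He}$ denoting the monic Hermite polynomials of the standard normal law, set
$$
\psi=\sum_\alpha \frac{Z_\alpha}{|\alpha|!}\,{\rm He}_\alpha(x)\,{\rm He}_{|\alpha|}(y).
$$
The conditional mean of ${\rm He}_i(y)\Lambda_b$ given $x$ is $(x^tb)^i$, and $P({\rm He}_\alpha(x)(x^tb)^{|\alpha|})=|\alpha|!\,b^\alpha$. Hence
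\begin{equation}\label{psi}
P(\psi\Lambda_b)=Z(b),\qquad P\psi=P(\psi y^2)=0.
\end{equation}
Let $\mathcal G$ consist of the products of a monomial of degree at most 2 in $(x,x^0,y)$ with a function $\partial_b^\alpha L_b$, where $|\alpha|\leq3$, $|b|\leq3r_0$ and $\theta\in\mathcal D$. Consider the event
$$
\Omega_n(Z,\epsilon)=\Big\{\sup_{G\in\mathcal G}|P_nG-PG-hP(\psi G)|<\epsilon h\Big\}.
$$
The first lemma is the only probabilistic step of the paper.

\begin{lemma}\label{prob}
For every admissible $Z$ and every $\epsilon>0$, we have $\liminf_n\mathbb P(\Omega_n(Z,\epsilon))>0$.
\end{lemma}
{\bf Proof}. The class $\mathcal G$ is a finite union of families which are Lipschitz in a bounded euclidean parameter, with square integrable Lipschitz constant. Proposition \ref{supp} in the Appendix applies. \hfill$\Box$

\medskip
The next lemma describes one iteration. It is important that the errors in (\ref{dexp}) and (\ref{lexp}) are proportional to $|\delta|$, and that the constants do not depend on $Z$ or on the proportions.

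\begin{lemma}\label{step}
Let $r_0$ and $\epsilon_0$ be sufficiently small. For every admissible $Z$, every $\epsilon\leq\epsilon_0$ and all $n\geq n_0(Z,\epsilon)$, the following holds on $\Omega_n(Z,\epsilon)$. Let $\theta\in\mathcal D$ with $0<\pi_1<1$, and put
$$
E=(\xi+v+\lambda)^2+\epsilon h,\qquad H(b)=hZ(b)-\sum_k\pi_kK(b,c_k).
$$
Then $\beta_1^+$ and $\beta_2^+$ are unique and have the support and the signs of $\beta^*$. Moreover,
\begin{align}
\xi^+&\leq C_0E,\label{xiexp}\\
\delta^+-\delta&=\nabla H(c_2)-\nabla H(c_1)+O\big((\xi+E)|\delta|\big),\label{dexp}\\
\ell^+-\ell&=\lambda\delta_1+H(c_2)-H(c_1)+O\big((\xi+E)|\delta|\big).\label{lexp}
\end{align}
The constant $C_0$ and the implied constants do not depend on $Z$, $\epsilon$, $n$ or $\theta$.
\end{lemma}
{\bf Proof}. We freeze $\theta$, and $C^i$ norms refer to the variable $b$ on $|b|\leq3r_0$. Put $N=\xi+v+\lambda$, so that $|m|\leq N$ and $|\sigma^2-1|\leq N$. Take $n$ so large that
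$$
h\big(\|\psi\|_{L^2(P)}+\|Z\|_{C^3}\big)\leq\sqrt{\epsilon h}.
$$
This absorbs all dependence on $Z$. By (\ref{ker}) we have $\|H\|_{C^3}=O(\sqrt E)$, $H(0)=0$ and $\nabla H(0)=0$. Note that $E$ is small when $r_0$ is small and $n$ is large.

A. {\em The E-step.} Write
$$
g=f_m+\sum_k\pi_k\big(f_{m+c_k}-f_m-c_k^t\nabla f_m\big).
$$
The $k$th bracket is $O(|c_k|^2)$, and it changes by $O(N|c_k|^2)$ when $(m,\sigma^2)$ is replaced by $(0,1)$. Expanding $f_m$ as well, we obtain $g=1+g_1+O(N^2)$, where
$$
g_1=y\,x^tm+\tfrac12(\sigma^2-1)(y^2-1)+\sum_k\pi_k(\Lambda_{c_k}-1)=O(N).
$$
Thus $1/g=1-(g-1)+(g-1)^2/g=1-g_1+O(N^2)$. Since $Pf_b=1$ and $f_b=\Lambda_b+O(N)$ in $C^3$, it follows that $PL_b=1-P(\Lambda_bg_1)+O(N^2)$ in $C^3$. Gaussian integration gives
$$
P(\Lambda_bg_1)=m^tb+\tfrac12(\sigma^2-1+v)|b|^2+\sum_k\pi_kK(b,c_k).
$$
By (\ref{psi}), $hP(\psi L_b)=hZ(b)+O(h\|\psi\|_{L^2(P)}N)$ in $C^3$. Therefore $D(b)=P_nL_b$ satisfies
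\begin{equation}\label{Dexp}
D(b)=1-m^tb-\tfrac12\tau|b|^2+H(b)+O(E)\qquad\mbox{in }C^3.
\end{equation}
Similarly, $P(xx^tf_b)=I$ gives $M(b):=P_n(xx^tL_b)=I+O(\sqrt E)$ in $C^2$. The same holds with $(x,x^0)$ in place of $x$, so (\ref{betaup}) is strictly convex.

B. {\em The M-step.} We have $\pi_k^+=\pi_kD(b_k)$ and $\sigma^2\nabla D(b)=P_n(L_b\,x(y-x^tb))$. For a vector with the support and signs of $\beta^*$, the optimality conditions of (\ref{betaup}) on $S$ therefore read
\begin{equation}\label{Phi}
b_k^+=b_k+\Phi(b_k),\qquad \Phi=\sigma^2M^{-1}(\nabla D-\lambda De_1).
\end{equation}
By part A, in $C^2$,
\begin{equation}\label{Phiexp}
\Phi=\nabla D-\lambda e_1+O(E)=-(m+\lambda e_1)-\tau b+\nabla H+O(E).
\end{equation}
In particular $\|\Phi\|_{C^2}=O(\sqrt E)$, so the vector (\ref{Phi}) is small and has the required signs. Since $x^0$ is centered and independent of $(x,y)$, we have $P_n(L_{b_k}x^0(y-x^tb_k^+))=O(\epsilon h)$. The optimality conditions outside $S$ hold as soon as this is less than a fixed multiple of $\lambda\geq\gamma h$, which is true for small $\epsilon_0$. Hence (\ref{Phi}) is the solution of (\ref{betaup}).

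C. {\em The slow variables.} We have $\delta^+-\delta=\Phi(b_2)-\Phi(b_1)$ and $\ell^+-\ell=\log D(b_2)-\log D(b_1)$, and $\log D=D-1+O(E)$ in $C^1$. Insert (\ref{Dexp}) and (\ref{Phiexp}), and apply the mean value theorem to the remainders. Replacing $b_k$ by $c_k=b_k-m$ in the differences of $H$ and $\nabla H$ costs $O(|m|\,\|H\|_{C^3}|\delta|)=O(E|\delta|)$. This proves (\ref{dexp}) and (\ref{lexp}).

D. {\em The fast variables.} As $\sum\pi_kD(b_k)=1$,
$$
\pi_2^+-\pi_2=\pi_1\pi_2\big(D(b_2)-D(b_1)\big)=O(\pi_1\pi_2\sqrt E\,|\delta|).
$$
Also $\delta^+=O(|\delta|)$, so $m^+=\sum\pi_kb_k^++O(v\sqrt E)$ and $v^+=O(v)$. By Taylor's formula and (\ref{Phiexp}),
$$
\sum_k\pi_kb_k^+=m+\Phi(m)+O(v\sqrt E)=m+\Phi(0)+O(E)=-\lambda e_1+O(E).
$$
Thus $m^++\lambda e_1=O(E)$. Next,
$$
(\sigma^2)^+=P_ny^2-2\sum_k\pi_k(b_k^+)^tR_k-\sum_k\pi_k(b_k^+)^tM(b_k)b_k^+,
$$
where
$$
R_k=P_n\big(L_{b_k}x(y-x^tb_k^+)\big)=\sigma^2\nabla D(b_k)-M(b_k)\Phi(b_k)=\lambda e_1+O(E).
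$$
The first term is $\sum\pi_kP_n(y^2L_{b_k})=1+O(\epsilon h)$ by (\ref{psi}). The second is $O(E)$. Since $\pi_kM(b_k)=\pi_k^+(I+O(\sqrt E))$, the last sum is $(|m^+|^2+v^+)(1+O(\sqrt E))=v^++O(E)$. Hence $\tau^+=O(E)$, and (\ref{xiexp}) follows. \hfill$\Box$

\begin{rem}
{\rm One may use $\pi_k$ instead of $\pi_k^+$ in (\ref{betaup}). One may also replace the penalty by the local quadratic approximation of Fan and Li (2001), which keeps zero coefficients at zero and adds a smooth $O(\lambda)$ matrix to $M$ in (\ref{Phi}). Both changes preserve (\ref{Phiexp}), so all results of this section hold for these variants.}
\end{rem}

We now show that, after a transient, every sequence started near the truth follows a simple recursion.

\begin{lemma}\label{trans}
Fix an admissible polynomial $V$. For $r>0$, put
$$
Z(b)=\gamma r^3V(b/r),\qquad\epsilon=\gamma r^2,\qquad\nu=\gamma rh,\qquad u=\delta/r,
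$$
and let $\iota=1$ if $\ell\leq0$ and $\iota=-1$ otherwise. For small $r$ and $n\geq n_0(r)$, the following holds on $\Omega_n(Z,\epsilon)$. Every sequence started with $0<\pi_1<1$, $b_1\neq b_2$ and $|b_1|,|b_2|,|\sigma^2-1|\leq r$ reaches, without leaving $\mathcal D$, an iterate at which $0<|u|\leq3$ and $u$ makes an angle $O(r)$ with its initial value. From then on, as long as $|u|\leq12$, we have $\theta\in\mathcal D$, $v\leq\lambda$, $\xi=O(r\nu)$ and
\begin{align}
u^+&=(1-\kappa v)u+\nu\,\iota\nabla V(\iota u)+O(r\nu|u|),\label{urec}\\
\ell^+&=\ell+r\lambda\big(u_1+O(r|u|)\big),\label{lrec}
\end{align}
where $\kappa=2+O(r^2)$ is a scalar depending on the iterate. The implied constants do not depend on $r$, $n$ or the starting point.
\end{lemma}
{\bf Proof}. We have $\epsilon h=r\nu$ and $\nu\leq r\lambda$. By Assumptions \ref{ass2}, we may suppose that $\lambda\leq r^4$ and $\lambda^2\leq r\nu$. Initially $|u|\leq2$ and $\xi\leq3r$.

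Consider any iterate with $0<|u|\leq12$ and $\xi\leq3r$. It lies in $\mathcal D$ and has $v=O(r^2)$. Hence
\begin{equation}\label{Eb}
\xi^+\leq C_0E\leq Cr\big(\xi+r(v+\lambda)\big),
\end{equation}
and in particular $\xi^+\leq3r$. Let $\nabla_1$ denote the gradient in the first variable. By orthogonal invariance, the vector
$$
\sum_k\pi_k\big(\nabla_1K(c_2,c_k)-\nabla_1K(c_1,c_k)\big)
$$
is parallel to $\delta$. The term $(b^tc)^2$ of (\ref{ker}) contributes $2v\delta$ to it, and the others contribute $O(v|\delta|^3)$. It is therefore equal to $\kappa v\delta$ with $\kappa=2+O(r^2)$. Lemma \ref{step} now gives
\begin{align}
u^+&=(1-\kappa v)u+\nu\big(\nabla V(\pi_1u)-\nabla V(-\pi_2u)\big)+O\big((\xi+E)|u|\big),\label{u0}\\
\ell^+&=\ell+r\lambda u_1+O\big(r^2(v+\nu)|u|+r(\xi+E)|u|\big).\label{l0}
\end{align}
With $e=\xi+E+\nu$, we deduce that
\begin{equation}\label{prod}
u^+=(1-\kappa v)\big(u+O(e|u|)\big).
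\end{equation}
Since $\log(\pi_1\pi_2)$ is a 1-Lipschitz function of $\ell$, we also deduce that
\begin{equation}\label{vrec}
\log(v^+/v)=-4v+O\big(\xi+r(v+\lambda)\big).
\end{equation}
In particular $v/2\leq v^+\leq2v$. The transient has two stages.

A. While $\xi>r(v+\lambda)$, (\ref{Eb}) gives $\xi^+\leq\xi/2$ and $e=O(\xi)$. This stage is finite, and the sum of $e$ over it is $O(r)$. Once $\xi\leq r(v+\lambda)$, this inequality persists by (\ref{Eb}).

B. From then on, (\ref{vrec}) gives $v^+\leq v\exp(-3v)$ whenever $v\geq\lambda/2$, and hence $1/v^+\geq1/v+3$. So $v>\lambda$ for at most $1/\lambda$ steps, and the sum of $v^2$ over these steps is $O(r^2)$. During them $E=O(v^2+\nu)$. Together with (\ref{xiexp}) and $\nu\leq r\lambda$, this shows that the sum of $e$ is again $O(r)$.

By (\ref{prod}) and induction, $0<|u|\leq2\exp(O(r))\leq3$ throughout both stages and one further step. This justifies the use of the estimates above, and the direction of $u$ moves by $O(r)$ in total.

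After stage B the inequality $v\leq\lambda$ persists, because $v^+\leq2v$ always and $v^+\leq v$ for $v\geq\lambda/2$. Hence $E=O(\lambda^2+r\nu)=O(r\nu)$, and one step later $\xi=O(r\nu)$. Then (\ref{l0}) gives (\ref{lrec}). Finally, $\min(\pi_1,\pi_2)|u|\leq\sqrt v/r\leq r$. Translating both arguments by $\pi_2u$ if $\iota=1$, and by $-\pi_1u$ if $\iota=-1$, we obtain
$$
\nabla V(\pi_1u)-\nabla V(-\pi_2u)=\iota\nabla V(\iota u)+O(r|u|).
$$
So (\ref{u0}) gives (\ref{urec}). \hfill$\Box$

\subsection{Properties of limit sets}

Call $\theta^0$ an {\em $r_*$-warm start} if $0<\pi_1^0<1$, the vectors $\beta_1^0$ and $\beta_2^0$ are distinct and supported on $S$, and $\beta_1^0$, $\beta_2^0$, $(\sigma^2)^0$ are within $r_*$ of $\beta^*$, $\beta^*$, $\sigma_*^2$. Equal components must be excluded, since they remain equal.

\begin{theorem}\label{wheel}
Let Assumptions \ref{ass1} and \ref{ass2} hold with $d\geq2$. There are positive constants $r_*$, $c$, $C$ and $n_0$ such that, for every $n\geq n_0$ and every $r_*$-warm start, the following statements hold together with probability at least $c$.

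(i) The iterates are bounded, and every $\beta_k^j$ has the support and the signs of $\beta^*$.

(ii) The mixing proportion satisfies
$$
\liminf_{j\rightarrow\infty}\pi_1^j\leq C\lambda_n,\qquad\limsup_{j\rightarrow\infty}\pi_1^j\geq1-C\lambda_n .
$$

(iii) For $k=1,2$,
$$
\liminf_{j\rightarrow\infty}|\beta_k^j-\beta^*|\leq C\lambda_n,\qquad\limsup_{j\rightarrow\infty}|\beta_k^j-\beta^*|\geq c.
$$

(iv) The distance $|\theta^{j+1}-\theta^j|$ does not tend to zero.

If $d=2$, a single event of probability at least $c$ serves for all $r_*$-warm starts.
\end{theorem}
{\bf Proof}. Choose $B$ so that the initial $\delta$ lies in the span of $e_1$ and $e_2$. This is automatic if $d=2$. In general it affects neither the constants nor the law of the standardized data. Write
$$
u=(\varrho\cos\phi,\ \varrho\sin\phi,\ u^\perp),\qquad u^\perp\in\mathbb R^{d-2},
$$
and apply Lemma \ref{trans} to the admissible polynomial
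$$
V(u)=\tfrac{21}2\varrho^2-\tfrac14\varrho^4-u_1u_2-\varrho^2u_2-35|u^\perp|^2 .
$$
We fix a small $r$, and take $r_*$ so small that the lemma covers all $r_*$-warm starts. By Lemma \ref{prob}, $\Omega_n(Z,\epsilon)$ has probability bounded below for large $n$. We work on this event.

At the end of the transient, $u$ lies in the set
$$
\mathcal U=\{|u^\perp|\leq\varrho,\ 0<\varrho\leq8\}.
$$
On $\mathcal U$ we have $|u|\leq\sqrt2\varrho<12$. We treat $\phi$ as a real number which changes by a small amount at each step. Then (\ref{urec}) and (\ref{lrec}) become
\begin{align}
\varrho^+/\varrho&=1-\kappa v+\nu\big(21-\varrho^2-\sin2\phi-3\iota\varrho\sin\phi+O(r)\big),\label{rho}\\
\phi^+-\phi&=\nu\big(1-2\cos^2\phi-\iota\varrho\cos\phi+O(r)\big),\label{phi}\\
(u^\perp)^+&=(1-\kappa v-70\nu)u^\perp+O(r\nu\varrho),\label{perp}\\
\ell^+-\ell&=r\lambda\varrho\big(\cos\phi+O(r)\big).\label{ell}
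\end{align}
These relations are invariant under the exchange of labels, which sends $(\phi,\ell,\iota)$ to $(\phi+\pi,-\ell,-\iota)$.

\medskip
{\bf Claim A}. {\em The sequence stays in $\mathcal U$, and $\inf_j\varrho^j>0$. If $|\ell^j|\rightarrow\infty$, then $\varrho^j\geq2$ for all large $j$.}

{\bf Proof of the claim}. Up to $O(r)$, the bracket in (\ref{rho}) is at least $-68$ for $\varrho\leq8$, at least $2$ for $\varrho\leq3$, and at most $-6$ for $7\leq\varrho\leq8$. The last bound keeps $\varrho\leq8$. The first one, compared with (\ref{perp}), keeps $|u^\perp|\leq\varrho$. The second one gives
\begin{equation}\label{grow}
\varrho^+\geq(1+\nu/2)\varrho\qquad\mbox{if }\varrho\leq3\mbox{ and }\kappa v\leq\nu.
\end{equation}
We always have $\varrho^+\geq\frac23\varrho$ and $\kappa v\leq\varrho^2$. So $\varrho$ increases whenever $\varrho^2\leq\nu$, and its infimum is positive. If $|\ell^j|\rightarrow\infty$, then $v^j\rightarrow0$. By (\ref{grow}), $\varrho$ then exceeds 3 at some late step and never again falls below 2. \hfill$\Box$

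\medskip
Combining Claim A with (\ref{ell}), we obtain the following fact.

\medskip
$(\ast)$ {\em If $\cos\phi^j>1/40$ for all large $j$, then $\ell^j\rightarrow+\infty$, and so $\iota^j=-1$ and $\varrho^j\geq2$ for all large $j$.}

\medskip
{\bf Claim B}. {\em The angle $\phi^j$ tends to $+\infty$.}

{\bf Proof of the claim}. Since $1-2/400-8/20>1/2$, (\ref{phi}) gives
\begin{equation}\label{gate}
\phi^+-\phi\geq\nu/2\qquad\mbox{if }|\cos\phi|\leq1/20.
\end{equation}
All steps of $\phi$ are $O(\nu)$. So each interval of the set $\{|\cos\phi|\leq1/40\}$ is left upwards in finite time, and cannot be entered or crossed from above. If the claim fails, $\phi^j$ must therefore stay eventually in one interval of the set $\{|\cos\phi|>1/40\}$. By symmetry, suppose that $\cos\phi>1/40$ there. Then $(\ast)$ and (\ref{phi}) give, for all large $j$,
$$
\phi^+-\phi\geq\nu\big(1-2\cos^2\phi+2\cos\phi-O(r)\big)\geq\nu/2 .
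$$
This is a contradiction. \hfill$\Box$

\medskip
{\bf Claim C}. {\em Infinitely many iterates have $\iota=-1$ and $\varrho>1/4$.}

{\bf Proof of the claim}. Suppose that all late iterates have $\iota=1$ or $\varrho\leq1/4$. By Claim B, some late iterate has its angle, modulo $2\pi$, in
$$
J=\{\phi\in[-\pi/2,0]:\ \cos\phi>1/40\}.
$$
By (\ref{gate}), the angle cannot leave $J$ downwards. For $\phi\in[-\pi/6,0]$, the bracket in (\ref{phi}) is at most $-1/2+1/4+O(r)<0$, so it cannot leave $J$ upwards either. Now $(\ast)$ contradicts our supposition. \hfill$\Box$

\medskip
At the iterates given by Claim C,
$$
\pi_1\leq2\pi_1\pi_2=\frac{2v}{r^2|u|^2}\leq\frac{32\lambda}{r^2}.
$$
Since $|m|\leq\lambda+\xi$, we also have $|b_2|=|m+\pi_1\delta|=O(\lambda/r)$ there, and $|b_1|\geq|\delta|-|b_2|\geq r/5$ for large $n$. By symmetry, the same holds infinitely often with the labels exchanged. As $r$ is fixed, this proves (ii) and (iii). Statement (i) follows from Lemma \ref{step}, because all iterates lie in $\mathcal D$. Finally, (\ref{gate}) applies infinitely often by Claim B, and $\inf\varrho^j>0$. This proves (iv). \hfill$\Box$

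\begin{rem}
{\rm The motion is driven by the term $\lambda\delta_1$ in (\ref{lexp}). The penalty shrinks both components, so the one with the larger $\ell_1$ norm fits better, and (\ref{piup}) gives it mass without charging for its norm. The depleted component is then free to follow the noise. It travels round to the side of larger norm and collects the mass in turn. The picture resembles the waterwheel of Malkus and Howard (Strogatz (1994), Section 9.1).}
\end{rem}

\begin{rem}
{\rm By (\ref{Phi}), the iteration extends continuously to the compact set $\mathcal D$. If a continuous function increased strictly at every point which is not fixed, all cluster points would be fixed, contradicting (iv). Thus the approximate algorithm is not an ascent method in this sense for any modification of (\ref{obj}).}
\end{rem}

\begin{rem}
{\rm The probability of (ii) is also bounded away from one. Indeed, for $V(u)=-|u|^2/2$, Lemma \ref{trans} gives $|u^+|\leq(1-\nu/2)|u|$, and the proportions converge by (\ref{lrec}).}
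\end{rem}

Next, we ask how complicated the motion can be. Let $\mathcal C=[-1,1]^{d-1}$. The {\em path} of a sequence of iterates is the polygonal line through the points $\beta_2^j-\beta_1^j\in\mathbb R^S$.

\begin{theorem}\label{univ}
Let Assumptions \ref{ass1} hold, and let $\lambda_n$ be a positive constant times $n^{-1/2}$. Let $F$ be a smooth orientation preserving diffeomorphism of $\mathbb R^{d-1}$ which maps $\mathcal C$ into its interior, and let $\varepsilon>0$. There are affine coordinates $(a,z)\in\mathbb R\times\mathbb R^{d-1}$ on $\mathbb R^S$ and a constant $c>0$ such that, for all large $n$, the following holds with probability at least $c$.

For every $z^{(0)}\in\mathcal C$ there is a starting point whose path begins at $(0,z^{(0)})$ and visits each of the sets $\{a\geq1\}$ and $\{a\leq-1\}$ infinitely often. Its successive upward crossings $(0,z^{(l)})$ of the hyperplane $\{a=0\}$ depend continuously on $z^{(0)}$ and satisfy
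$$
z^{(l)}\in\mathcal C,\qquad|z^{(l+1)}-F(z^{(l)})|\leq\varepsilon\qquad\mbox{for all }l\geq0.
$$
The oscillation of $a$ persists for all sufficiently close starting points supported on $S$.
\end{theorem}

For $d=1$ there is no coordinate $z$, and the theorem says that convergence can fail even with a single covariate.

\medskip
{\bf Proof of Theorem \ref{univ}}. We take $\gamma$ such that $\lambda=\gamma h$. We may assume that $\varepsilon$ is less than the distance from $F(\mathcal C)$ to the boundary of $\mathcal C$.

A. {\em A model system.} The van der Pol system
\begin{equation}\label{vdp}
\dot a=a-a^3/3-\omega,\qquad\dot\omega=a
\end{equation}
has an asymptotically stable periodic orbit. This orbit extends beyond $a=\pm1$ and crosses $\{a=0\}$ exactly twice per period, transversally (Perko (2001), Section 3.8). Let $(0,\omega^*)$ be its upward crossing.

Near the two crossings, $\dot a$ is a function of $a$ along the orbit, say $s_+(a)>0$ and $s_-(a)<0$. Both functions solve $s'=1-a^2-a/s$. So the derivative of $\log|s_+/s_-|$ at 0 is $1/s_+(0)-1/s_-(0)>0$. For a small $a_0>0$, the orbit therefore passes exactly twice per period through the strip $0<a<a_0$, and $1/s_+$ and $1/s_-$ are linearly independent on every subinterval of $(0,a_0)$.

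By Proposition \ref{flows} in the Appendix, there are functions $U_1,\ldots,U_L$ whose time one gradient flows, applied in this order, approximate $F$ on $\mathcal C$ within $\varepsilon/3$. By the linear independence, we can choose smooth functions $\chi_1,\ldots,\chi_L$, supported in successive disjoint subintervals of $(0,a_0)$, such that
$$
\int\frac{\chi_i}{s_+}\,da=1,\qquad\int\frac{\chi_i}{s_-}\,da=0.
$$
We add to (\ref{vdp}) the equation
\begin{equation}\label{reg}
\dot z=\sum_{i=1}^L\chi_i(a)\nabla U_i(z).
\end{equation}
Along the periodic orbit, the upward passage applies each gradient flow for a net time 1, and the downward passage for a net time 0. By continuity and stability, there is a compact interval $W$ around $\omega^*$ with the following property. The first return map of (\ref{vdp})--(\ref{reg}) sends the section
$$
\mathcal T=\{a=0,\ \omega\in W,\ z\in\mathcal C\}
$$
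into its relative interior, and its $z$-component is within $2\varepsilon/3$ of $F(z)$. We also take $W$ so small that each such turn extends beyond $a=\pm1$. Let $\mathcal K'$ be a compact neighborhood of these turns.

Consider a polygonal line produced by an Euler scheme for (\ref{vdp})--(\ref{reg}), with a small step and a small error in the vector field on $\mathcal K'$. If it meets $\mathcal T$, then by Gronwall's inequality it stays close to the exact solution for one turn. By transversality, $a$ is strictly monotone along it near each crossing. Its next upward crossing is thus in the interior of $\mathcal T$, with $z$-component within $\varepsilon$ of $F(z)$. The argument can be repeated indefinitely. It remains to show that the algorithm is such a scheme, with arbitrarily small step and error.

B. {\em The algorithm when $\pi_2$ is of order $h$.} Put $w=\pi_2/h$ and $q(\delta)=K(\delta,\delta)$. Fix an admissible $Z$ and a compact subset $\mathcal K$ of $\{0<|\delta|\leq r_0/2\}\times(0,\infty)$. Suppose that $(\delta,w)\in\mathcal K$ and $\xi\leq2C_0\epsilon h$.

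For large $n$ we have $\theta\in\mathcal D$ and $E\leq2\epsilon h$. So on $\Omega_n(Z,\epsilon)$, the bound on $\xi$ propagates by (\ref{xiexp}). Moreover $c_1=O(h)$, $c_2=\delta+O(h)$ and $H(b)=h(Z(b)-wK(b,\delta))+O(h^2)$ in $C^1$. By symmetry of $K$, $\nabla_1K(\delta,\delta)=\frac12\nabla q(\delta)$. Hence, for large $n$, (\ref{dexp}) and (\ref{lexp}) form an Euler scheme with step $h$ for
\begin{equation}\label{ode}
\dot\delta=\nabla Z(\delta)-\tfrac12w\nabla q(\delta),\qquad
\dot w=w\big(\gamma\delta_1+Z(\delta)-wq(\delta)\big).
\end{equation}
The error in the vector field is $O(\epsilon)$, uniformly on $\mathcal K$.

C. {\em Choice of $Z$.} Let $\bar\delta=r_0e_1/4$. By (\ref{ker}), $q$ is a nonzero power series in $|\delta|^2$ with nonnegative coefficients. So $\frac12\nabla q(\bar\delta)=q_1e_1$ with $q_1>0$. For a small $\eta>0$, define $(a,z,\omega)$ by
$$
\delta=\bar\delta+(\eta^2a,\eta^3z),\qquad w=\bar w+\frac{\eta^3\omega}{q_1},\qquad\bar w=\frac{\eta^2}{\gamma q_1},
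$$
and let $\mathcal K$ be the image of $\mathcal K'$. Consider first the smooth function
$$
Z(\delta)=-\gamma\bar\delta_1+\frac{\bar w}2\big(q(\delta)+q(\bar\delta)\big)+\eta^5\Big(\frac{a^2}2-\frac{a^4}{12}\Big)+\eta^7\sum_i\chi_i(a)U_i(z).
$$
On $\mathcal K$, the first coordinate of $\frac12\nabla q$ is $q_1+O(\eta^2)$, and the others are $O(\eta^3)$ because $q$ is radial. Also $\gamma\delta_1+Z-wq=\gamma\eta^2a+O(\eta^3)$. Thus (\ref{ode}) becomes
\begin{align*}
\dot a&=\eta\big(a-a^3/3-\omega+O(\eta^2)\big),\\
\dot\omega&=\eta\big(a+O(\eta)\big),\\
\dot z&=\eta\Big(\sum_i\chi_i(a)\nabla U_i(z)+O(\eta^2)\Big).
\end{align*}
After a change of time, this is the model system with an error $O(\eta)$. We fix $\eta$ small enough.

Since $\delta\neq0$ on $\mathcal K$, we can cut $Z$ off near the origin, approximate it in $C^1$ on a ball by a polynomial, and delete the small affine part of that polynomial. This yields an admissible polynomial, for which (\ref{ode}) changes arbitrarily little on $\mathcal K$. We then take $\epsilon$ small and $n$ large. By part B, the algorithm is a scheme of the kind required in part A, on an event whose probability is bounded below by Lemma \ref{prob}.

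The starting point is defined by $(a,z,\omega)=(0,z^{(0)},\omega^*)$ and $\xi=0$. Each iterate is continuous in $z^{(0)}$. So is each crossing, since $a$ is strictly monotone near it. A sufficiently close starting point also has $\xi\leq2C_0\epsilon h$ and reaches the interior of $\mathcal T$ after one turn, so it oscillates forever as well. \hfill$\Box$

\medskip
With three active covariates, the algorithm can reproduce any sequence of coin tosses on one fixed sample.

\begin{corollary}\label{coin}
Let $d\geq3$. For a suitable choice of $F$ and $\varepsilon$, the following holds on the event of Theorem \ref{univ}. For every sequence $(s_l)_{l\geq0}$ in $\{-1,1\}$ there is a starting point such that $s_lz_1^{(l)}\in[1/4,1/2]$ for all $l$.
\end{corollary}
{\bf Proof}. Take $\varepsilon=1/10$ and
$$
F(z)=\big(\tfrac34\cos(4\pi z_1)+\tfrac1{10}z_2,\ -\tfrac1{10}z_1,\ \tfrac12z_3,\ldots,\tfrac12z_{d-1}\big).
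$$
This map satisfies the hypotheses of the theorem. If $|z_1^{(l)}|=1/4$ then $z_1^{(l+1)}<-1/2$, and if $|z_1^{(l)}|=1/2$ then $z_1^{(l+1)}>1/2$. Let $z^{(0)}=te_1$ with $t\in[-1,1]$. By induction and the intermediate value theorem, there are nested compact intervals $T_l$ such that $t\mapsto s_lz_1^{(l)}$ maps $T_l$ onto $[1/4,1/2]$. Any $t\in\bigcap_lT_l$ has the required property. \hfill$\Box$

\section{Application: Variable selection with the SCAD penalty}

The comparison between exact and approximate EM in Chr\'etien, Hero and Perdry (2012) uses the SCAD penalty. For a level $\mu>0$ and a fixed $A>2$, it is defined on $t\geq0$ by $p_\mu(0)=0$ and
$$
p_\mu'(t)=\mu\,1_{t\leq\mu}+\frac{(A\mu-t)_+}{A-1}\,1_{t>\mu}.
$$
The corresponding approximate algorithm is obtained by replacing $\lambda_n\|\beta\|_1$ in (\ref{betaup}) by the sum of $p_{\mu_n}(|\cdot|)$ over the coordinates of $\beta$. Our results carry over after a change in the unit of the response.

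\begin{corollary}
Let Assumptions \ref{ass1} hold, let $n^{1/4}\mu_n\rightarrow\infty$, and put $\varsigma_n=1/(\sqrt n\,\mu_n)$. Let $(\theta^j)$ be one of the sequences of Theorem \ref{wheel} or Theorem \ref{univ}, with $\lambda_n=n^{-1/2}$. For large $n$,
$$
\big(\pi_1^j,\ \pi_2^j,\ \varsigma_n\beta_1^j,\ \varsigma_n\beta_2^j,\ \varsigma_n^2(\sigma^2)^j\big)_{j\in\mathbb N}
$$
is the approximate EM sequence for the SCAD penalty of level $\mu_n$ and the data $(x_i,\varsigma_ny_i)$.
\end{corollary}
{\bf Proof}. The rescaling leaves the posterior probabilities unchanged, and $\mu_n\varsigma_n=\lambda_n$. So the rescaled sequence is the Lasso sequence of level $\mu_n$ for the rescaled data. Its coefficients are $O(\varsigma_n)=o(\mu_n)$, and the two penalties agree on $[-\mu_n,\mu_n]$. Each Lasso update is therefore a local minimizer in the SCAD M-step.

By part A of the proof of Lemma \ref{step}, the quadratic part of this M-step has Hessian at least $c'\pi_k^+\varsigma_n^{-2}I$ for some $c'>0$. The function $p_\mu(|t|)+t^2/(2(A-1))$ is convex, and $\varsigma_n\rightarrow0$. For large $n$ the M-step is thus strictly convex, and the local minimizer is its unique solution. \hfill$\Box$

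\section{Conclusion}

We have shown that neglecting the penalty in the update of the mixing proportions can destroy the convergence of the EM algorithm. On Gaussian data with one superfluous component, perpetual exchange of mass and chaotic motion each occur with probability bounded away from zero, however large the sample. This supports the use of the exact updates of Chr\'etien, Hero and Perdry (2012) and Lloyd-Jones, Nguyen and McLachlan (2018).

Our proofs give no numerical value for these probabilities, which may be small. They concern one E-step per iteration, as in Definition \ref{aem}, and not the variants which repeat the E-step between blocks. For SCAD, the unit of the response depends on $n$, and we make no claim for a fixed unit.

\section{Appendix: Gaussian supports and gradient flows}

The first proposition combines two standard results.

\begin{proposition}\label{supp}
Let $\mathcal G\subset L^2(P)$ be a finite union of families $\{G_t\}$, each indexed by a bounded subset of a euclidean space and satisfying $|G_t-G_{t'}|\leq\bar G\,|t-t'|$ with $\bar G\in L^2(P)$. Let $\psi\in L^2(P)$ with $P\psi=0$. Then, for every $\epsilon>0$,
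$$
\liminf_n\mathbb P\Big(\sup_{G\in\mathcal G}\big|\sqrt n(P_n-P)G-P(\psi G)\big|<\epsilon\Big)>0.
$$
\end{proposition}
{\bf Proof}. Such a class is Donsker (van der Vaart (1998), Theorem 19.5 and Example 19.7). That is, $\sqrt n(P_n-P)$ converges in law in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process with covariance $P(GG')-PG\,PG'$. The support of this process is the closure of its reproducing kernel Hilbert space (van der Vaart and van Zanten (2008), Theorem 2.1 and Lemma 5.1). That space contains $G\mapsto P(\psi G)$, as one sees by projecting $\psi$ on the closed span of the functions $G-PG$. Every open ball around this element therefore has positive mass, and the portmanteau theorem concludes the proof. \hfill$\Box$

\medskip
The second proposition is an approximate controllability statement of a familiar kind. We include a direct proof.

\begin{proposition}\label{flows}
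Let $F$ be a smooth orientation preserving diffeomorphism of a euclidean space, and let $\mathcal C$ be compact. Then $F$ can be approximated uniformly on $\mathcal C$ by finite compositions of time one flows of smooth, globally Lipschitz gradient fields.
\end{proposition}
{\bf Proof}. Let $\mathcal A$ be the set of locally uniform limits of such compositions. It is closed under composition and under locally uniform limits.

Let $f$ be smooth with compact support, and put $U(z)=\int_{-\infty}^0f(z+te_i)\,dt$. Then $U$ has bounded derivatives and $\partial_iU=f$. Let $Q$ be the diagonal matrix whose $i$th entry is 1 and whose other entries are $s>0$. The maps $Q$ and $Q^{-1}$ are time one gradient flows of quadratic forms. Conjugating the gradient flow of $U(Q\,\cdot)$ by $Q$ gives the flow of $Q^2\nabla U$. Letting $s\rightarrow0$, we find that the time one flow of $fe_i$ belongs to $\mathcal A$.

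The maps $tF(0)+(F(tz)-F(0))/t$ join $F$ smoothly to its differential at 0. This differential can be joined to the identity through matrices of positive determinant. So $F$ is the time one map of a smooth time dependent vector field $\Xi(t,z)$. Cutting $\Xi$ off far from the trajectories of $\mathcal C$ does not change this map on $\mathcal C$. After the cut-off, the Lie--Trotter splitting scheme converges uniformly to the time one map. It composes, for $l=0,\ldots,N-1$ and for each coordinate $i$, the time one flows of $N^{-1}\Xi_i(l/N,\cdot)e_i$. All these flows belong to $\mathcal A$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AC} Agrachev, A. A. and Caponigro, M. (2009). Controllability on the group of diffeomorphisms. {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26, 2503--2509.

\bibitem{CHP} Chr\'etien, S., Hero, A. and Perdry, H. (2012). Space alternating penalized Kullback proximal point algorithms for maximizing likelihood with nondifferentiable penalty. {\em Ann. Inst. Statist. Math.} 64, 791--809. arXiv:0901.0017.

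\bibitem{DG} Dacunha-Castelle, D. and Gassiat, E. (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. {\em Ann. Statist.} 27, 1178--1209.

\bibitem{DLR} Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\em J. Roy. Statist. Soc. B} 39, 1--38.

\bibitem{Dw} Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. {\em Ann. Statist.} 48, 3161--3182.

\bibitem{EPR} Enciso, A., Peralta-Salas, D. and Romaniega, \'A. (2023). Beltrami fields exhibit knots and chaos almost surely. {\em Forum Math. Sigma} 11.

\bibitem{FL} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\em J. Amer. Statist. Assoc.} 96, 1348--1360.

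\bibitem{KC} Khalili, A. and Chen, J. (2007). Variable selection in finite mixture of regression models. {\em J. Amer. Statist. Assoc.} 102, 1025--1038.

\bibitem{KLNH} Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

\bibitem{LNM} Lloyd-Jones, L. R., Nguyen, H. D. and McLachlan, G. J. (2018). A globally convergent algorithm for lasso-penalized mixture of linear regression models. {\em Comput. Statist. Data Anal.} 119, 19--38.

\bibitem{LH} Luo, Z. and Hashemi, A. (2025). Characterizing evolution in expectation-maximization estimates for overspecified mixed linear regression. arXiv:2508.10154.

\bibitem{NS} Nazarov, F. and Sodin, M. (2009). On the number of nodal domains of random spherical harmonics. {\em Amer. J. Math.} 131, 1337--1357.

\bibitem{Pe} Perko, L. (2001). {\em Differential Equations and Dynamical Systems}, 3rd ed. Springer.

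\bibitem{SBG} St\"adler, N., B\"uhlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. {\em TEST} 19, 209--256.

\bibitem{St} Strogatz, S. H. (1994). {\em Nonlinear Dynamics and Chaos}. Addison-Wesley.

\bibitem{Ti} Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\em J. Roy. Statist. Soc. B} 58, 267--288.

\bibitem{vdV} van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem{vdVvZ} van der Vaart, A. W. and van Zanten, J. H. (2008). Reproducing kernel Hilbert spaces of Gaussian priors. {\em IMS Collections} 3, 200--222.

\bibitem{Wu} Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. {\em Ann. Statist.} 11, 95--103.

\end{thebibliography}

\end{document}
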